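# Low-Dimensional Online Methods for Learning Nonlinear PDE Solution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to learn the solution operator of an unknown nonlinear elliptic equation $-\nabla\cdot a(x,\nabla u)=f$ in $d$ dimensions. The law $a$ is Lipschitz and strongly monotone in the gradient, but only measurable in $x$, and neither fluxes nor adjoints are observed. General Lipschitz operators require exponentially many examples. We show that polynomially many suffice here, under any distribution of bounded loads. When gradients are observed and bounded in $L^p$, the minimax cumulative squared error over $T$ adversarial rounds is of order $T^{1-2/d}+T^{2/p}$, up to logarithms at one critical value of $p$. When only noisy local averages are observed, polynomially many examples, sensors and convex programs still suffice. The method runs projected online gradient descent on a low-dimensional set of local states, which it discovers from the responses as they arrive.

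## 1 Introduction

Consider a medium occupying $\Omega=(0,1)^d$. In round $t\in\{1,\dots,T\}$ it is subjected to a load $f_t$, and its response $u_t=G_a(f_t)\in H_0^1(\Omega)$ is the weak solution of

$$-\nabla\cdot a(x,\nabla u_t)=f_t. \tag{1}$$

The law $a:\Omega\times\mathbb R^d\to\mathbb R^d$ is unknown. We assume only that it is measurable in $x$, that $a(x,0)=0$, and that for known $0<\lambda<\Lambda$,

$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge\lambda|\xi-\xi'|^2,\qquad |a(x,\xi)-a(x,\xi')|\le\Lambda|\xi-\xi'|.$$

The law may therefore be asymmetric, nondifferentiable, and oscillatory at arbitrarily fine scales.

The learner sees $f_t$, predicts $\hat u_t$, and then observes $u_t$. Its goal is to make $\sum_t\|\hat u_t-u_t\|^2$ small, even when the loads are chosen adversarially. Such a bound also covers statistical learning. For $T$ i.i.d. examples, convexity shows that the average of the $T$ online predictors has mean squared test error at most $1/T$ times the bound.

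If $G_a$ is treated simply as a Lipschitz operator, accuracy $\varepsilon$ calls for covering the loads, which takes $\exp(O(\varepsilon^{-d}))$ points for the unit ball of $L^2$. Far better guarantees exist for linear equations, but they rely on superposition. To our knowledge, it has been open whether unknown nonlinear equations such as (1) can be learned from polynomially many examples. We prove that they can, and we determine the minimax rate when gradients are observed.

Our approach resembles the pricing method of Mueller, Syrgkanis and Taddy (2019). Their unknown map from prices to demands is linear, asymmetric and monotone up to sign, and it acts through a few latent features. The responses reveal the span of these features. They therefore run online gradient descent inside an estimate of the span while that estimate is still being built, and pay only for its dimension.

The solutions of (1) do not lie near a low-dimensional set, but their restrictions to a small region do. This set is unknown and curved, so we estimate it by a growing tree of observed local responses.

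All proofs are in Appendix A. Constants $C,c>0$ may change between occurrences. They depend only on $d$, $\lambda$, $\Lambda$ and, where it appears, $p$.

## 2 Related Work

For unknown linear self-adjoint elliptic equations, polylogarithmically many designed loads suffice (Schäfer and Owhadi, 2021; Boullé et al., 2023). Boullé et al. (2024) and Gallmeier and Otto (2026) study linear operators without adjoint access. For general Lipschitz operators, algebraic rates are impossible (Kovachki et al., 2024; Adcock, Griebel and Maier, 2024). They can be recovered by assuming holomorphy (Adcock, Dexter and Moraga, 2024) or efficient approximability by a given architecture (Kovachki et al., 2024). Our operators need not be differentiable, and we assume no approximability. The closest setting we know is that of Taniguchi and Sonoda (2026), who bound the generalization error of Picard-type models for unknown semilinear equations $\partial_su+Au=F(u)$. In (1), the nonlinearity is in the highest-order term and can be different at every point.

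Several of our tools have earlier sources. Solving equations from stored material states is due to Kirchdoerfer and Ortiz (2016), and Leygue et al. (2018) infer such states without stress measurements. Fitting the residual is the equation-error method (see Kärkkäinen, 1997). Our trees are variants of cover trees (Beygelzimer et al., 2006). We equip them with a graph norm as in Herbster and Pontil (2006), and weight their levels as in online chaining (Gaillard and Gerchinovitz, 2015). Online learning in a growing span also appears in Hazan et al. (2016). Lemma 1 is a nonlinear counterpart of the local low-rank property of Bebendorf and Hackbusch (2003), proved by a covering iteration from attractor theory (Efendiev et al., 2000). Theorem 4 uses a quantitative form of the div-curl argument of Murat and Tartar (Murat, 1978).

## 3 Local Contraction Model

Following Zarantonello (1960), multiply (1) by $\lambda/\Lambda^2$. Expanding a square shows that the rescaled law has the form

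$$a(x,\xi)=\xi-b(x,\xi),$$

where $b(x,\cdot)$ is $q$-Lipschitz and $q=\sqrt{1-\lambda^2/\Lambda^2}\in(0,1)$. From now on, a *law* is any map of this form that is measurable in $x$ and has $b(x,0)=0$.

We work in a slightly more general model. Let $V$ be a Hilbert space and let $(\mathcal X,\nu)$ be a probability space of *sites*. The response to an input $g\in V$ solves

$$u=g+M\,b(Du),\qquad\text{where } b(Du)(x)=b(x,Du(x)). \tag{2}$$

We call $Du(x)\in\mathbb R^m$ the *feature* of $u$ at site $x$, and assume:

- **(A1)** $D:V\to L^2(\nu;\mathbb R^m)$ and $M:L^2(\nu;\mathbb R^m)\to V$ are known linear maps of norm at most one.
- **(A2)** $b:\mathcal X\times\mathbb R^m\to\mathbb R^m$ is measurable in $x$, is $q$-Lipschitz in $\xi$, and has $b(x,0)=0$.

Equation (1) is the case $V=H_0^1(\Omega)$ with norm $\|\nabla v\|_{L^2}$, $\mathcal X=\Omega$, $m=d$, $D=\nabla$, $M=D^*$ and $g=(-\Delta)^{-1}f$. The contraction principle gives existence, uniqueness and

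$$\|\nabla(G_af-G_af')\|_{L^2}\le(1-q)^{-1}\|f-f'\|_{H^{-1}}. \tag{3}$$

The parabolic equation $\partial_su-\nabla\cdot a(x,s,\nabla u)=f$ with zero initial value is another case with $m=d$. Take $V=L^2(0,1;H_0^1(\Omega))$, $\mathcal X=\Omega\times(0,1)$ and $D=\nabla$. Let $g$ and $Mz$ solve the heat equation with sources $f$ and $-\nabla\cdot z$. The energy inequality gives $\|M\|\le1$.

Two things separate (2) from ordinary regression. The features $Du$ become known only after the prediction is due. Also, the labels $b(Du)$ are never revealed, only their image under $M$. For (1), this leaves them undetermined up to an arbitrary divergence-free field.

## 4 Methods

At each site we store the features seen so far, with tentative labels. A list of pairs $(\xi_j,y_j)$ is *admissible* if $|y_i-y_j|\le q|\xi_i-\xi_j|$ for all $i,j$. Given an admissible list and a point $\xi$, the subroutine EXTEND finds the minimum-norm label $y$ that keeps the list admissible, and appends $(\xi,y)$. Kirszbraun's theorem guarantees that such a label exists.

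Each list is arranged as a tree with fixed root $(\xi_0,y_0)=(0,0)$. Node $j\ge1$ has a parent $\pi(j)$ and a level $k(j)$, both depending on the site. Given level weights $\omega_k$, we measure labelings in the norm

$$\|y\|_x^2=\sum_{j\ge1}\frac{|y_j-y_{\pi(j)}|^2}{\omega_{k(j)}}. \tag{4}$$

The tentative labels need not approach the true ones. Their increments along short edges are nevertheless accurate, because both labelings are Lipschitz. In the norm (4), a new node is therefore cheap whenever it is close to its parent.

**Algorithm 1: OLRT (Online Learning on Response Trees)**

*Input:* $\delta>0$, an integer $K\ge1$, and positive weights $\omega_0,\dots,\omega_K$ summing to one.

Set $\ell_k=2^k\delta$ for $k<K$ and $\ell_K=\infty$. Start each site with its root, at level $K+1$. For $t=1,\dots,T$:

1. Receive $g_t$, make a scratch copy of every list, and set $v_0=0$.
2. For $l=0,1,\dots$, EXTEND each scratch list at $Dv_l(x)$ to obtain $z_l(x)$, and set $v_{l+1}=g_t+Mz_l$. As soon as $\|v_{l+1}-v_l\|\le\delta$, predict $\hat u_t=v_{l+1}$.
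3. Observe $u_t$. EXTEND each scratch list at $\xi_t(x)=Du_t(x)$ to obtain $y_t(x)$. Add this pair to the permanent list and discard the scratch list.
4. At each site, let $k(t)$ be the smallest $k\in\{0,\dots,K\}$ such that an earlier node of level greater than $k$ lies within distance $\ell_k$ of $\xi_t$. Let $\pi(t)$ be the first such node.
5. Compute $r_t=g_t+My_t-u_t$. For each non-root node $j$ on the path from $t$ to the root, subtract $\omega_{k(j)}(M^*r_t)(x)$ from the increment $y_j-y_{\pi(j)}$. Leave all other increments unchanged.
6. Project each site's labels onto the admissible labelings in the norm (4).

The only adjoint used is that of the known map $M$. Define the total squared length of the level-$k$ edges by

$$W_k=\int_{\mathcal X}\ \sum_{t:\,k(t)=k}|\xi_t-\xi_{\pi(t)}|^2\,d\nu .$$

**Theorem 1.** *Assume (A1). Let $(g_t,u_t)_{t\le T}$ be any sequence in $V\times V$, let $b$ be any map satisfying (A2), and put $\mu_t=g_t+Mb(Du_t)-u_t$. Then OLRT satisfies*

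$$\sum_{t=1}^T\|\hat u_t-u_t\|_V^2\le\frac{2}{(1-q)^2}\Big(T\delta^2+4\sum_{t=1}^T\|\mu_t\|_V^2+8\sum_{k=0}^K\frac{W_k}{\omega_k}\Big).$$

This bound does not involve $m$, the dimension of $V$, or the number of sites. It depends on the geometry of the observed features and on the misfit of the best law in hindsight.

### 4.1 Equations with Observed Features

First suppose that responses are observed exactly, so that their gradients can serve as features. We assume:

- **(A3)** $m=d$, and $\|Du_t\|_{L^p(\nu)}\le1$ for all $t$, where $2<p\le\infty$.

**Theorem 2.** *Suppose the data follow (2), that (A1)–(A3) hold, and that $T\ge2$. With the parameters in Appendix A.3, OLRT satisfies*

$$\sum_{t=1}^T\|\hat u_t-u_t\|_V^2\le C\big(T^{1-2/d}+T^{2/p}\big)$$

*if $1/p+1/d\ne1/2$. In the remaining case, the bound holds with an extra factor $\log^2T$.*

The theorem covers both the elliptic and the parabolic equation. For (1), a bound on the loads already implies (A3) after rescaling.

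**Corollary 1.** *Consider (1), with errors measured in the norm $\|\nabla\cdot\|_{L^2}$.*

1. *For every $q<1$ and all loads with $\|f_t\|_{L^2}\le1$, cumulative squared error $CT^{1-c}$ is achievable.*
2. *For $d\ge3$ there is $q_0(d)>0$ such that, if $q<q_0(d)$ and $\|f_t\|_{L^\infty}\le1$, cumulative squared error $CT^{1-2/d}$ is achievable.*

### 4.2 Equations with Latent Features

No fixed sensor grid resolves the gradients of all measurable media. We therefore take the feature to be the whole response on a small patch. Its ambient dimension is large, but it takes few essentially different values.

Fix $\varepsilon=2^{-j}$ with $j\ge2$, and let $\rho=\varepsilon^2$. Extend loads and responses by odd reflection to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. The *patches* $Q_1,\dots,Q_P$ are the open cubes of half-width $\rho$ centered on the grid $\rho\mathbb Z^d$, so $P=(2/\rho)^d$. Let $\mathcal F_\varepsilon$ consist of the loads with $\|f\|_{L^2(\Omega)}\le1$ that are constant on the cells of the grid $\varepsilon\mathbb Z^d$.

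**Lemma 1.** *There is $\gamma_0=\gamma_0(d,q)$ with the following property. For every law $a$ and patch $Q_i$, the set $\mathcal F_\varepsilon$ can be partitioned into at most $C\varepsilon^{-\gamma_0}$ classes such that any $f,f'$ in the same class satisfy*

$$\|\nabla(G_af-G_af')\|_{L^2(Q_i)}+\|f-f'\|_{L^2(Q_i)}\le C\varepsilon^{d+3}.$$

The classes depend on the unknown law. They play the role of the latent span in low-rank pricing. Put $\gamma=\gamma_0+2d$.

**Chosen loads and exact responses.** A learner that selects its own loads can obtain a uniform guarantee, analogous to the operator-norm guarantees for linear equations.

**Theorem 3.** *There is a deterministic learner that adaptively queries at most $C\varepsilon^{-\gamma}$ loads in $\mathcal F_\varepsilon$ and returns a law $\hat a$ with*

$$\sup_{\|f\|_{L^2}\le1}\|\nabla(G_{\hat a}f-G_af)\|_{L^2}\le C\varepsilon .$$

This theorem bounds the number of queries and makes no claim about computation.

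**Arbitrary loads and noisy responses.** We return to adversarial loads and allow adversarial measurement errors.

- **(A4)** $\|f_t\|_{L^2}\le1$, and the learner sees only $f_t^{\rm obs},u_t^{\rm obs}\in L^2(\Omega)$, where $\|f_t^{\rm obs}-f_t\|_{H^{-1}}\le\varepsilon$ and $\|u_t^{\rm obs}-u_t\|_{L^2}\le\varepsilon^5$.

For example, it suffices to record averages over cells of width $c\varepsilon^5$, each with error at most $\varepsilon^5/2$. We smooth these measurements and run OLRT with one site per patch. Appendix A.7 gives the exact configuration.

**Theorem 4.** *For every law $a$, under (A4), the patch version of OLRT satisfies*

$$\sum_{t=1}^T\|\hat u_t-u_t\|_{L^2(\Omega)}^2\le C\log(1/\varepsilon)\,\big(\varepsilon^2T+\varepsilon^{-\gamma}\big).$$

*Each round solves $\mathrm{poly}(1/\varepsilon)$ convex quadratically constrained programs of size $\mathrm{poly}(T,1/\varepsilon)$.*

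In particular, $\varepsilon^{-\gamma-2}$ i.i.d. examples give mean squared error $O(\varepsilon^2\log(1/\varepsilon))$ under any load distribution on the unit ball of $L^2$.

Smoothing can change the gradient by a constant amount, so the smoothed responses need not even approximately obey the original law. The proof shows that monotonicity survives smoothing once it is integrated over a patch. This produces a new law on patch features, which serves as the comparator in Theorem 1. Lemma 1 then bounds the lengths of the trees.

## 5 Lower Bounds

**Theorem 5.** *Fix $q\in(0,1)$, $p\in(2,\infty]$, and any possibly randomized learner for (1) with exact observations.*

1. *There are a law and smooth loads with $\|f_t\|_{L^\infty}\le1$ and $\|\nabla u_t\|_{L^\infty}\le1$ for which $\mathbb E\sum_t\|\hat u_t-u_t\|_{L^2}^2\ge cT^{1-2/d}$.*
2. *There are a law and loads satisfying (A3) for which $\mathbb E\sum_t\|\nabla(\hat u_t-u_t)\|_{L^2}^2\ge c(T^{1-2/d}+T^{2/p})$.*

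*For learning from $T$ i.i.d. examples, the same bounds divided by $T$ hold for the mean squared test error under a suitable load distribution.*

Theorem 2 is thus sharp up to constants away from the critical exponent, and so is part 2 of Corollary 1. For $d\ge3$ and bounded gradients, root mean squared error $\varepsilon$ takes $\Theta(\varepsilon^{-d})$ examples. This is the cost of learning a single Lipschitz function on $[0,1]^d$ from noiseless samples.

## 6 Discussion

An unknown strongly monotone elliptic equation can be learned from polynomially many forward solutions, with no spatial regularity of its law. As in low-rank pricing, the responses reveal the small set on which the unknown map matters, and optimization can proceed while that set is being discovered.

Some quantitative questions remain. The exponent $\gamma$ is large and depends on the ellipticity ratio, and we do not claim it is sharp. We also do not know whether the exponent in part 1 of Corollary 1 must deteriorate as $q\to1$. Our computational statement counts exact solutions of convex programs and does not analyze rounding.

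## Appendix A. Proofs and Auxiliary Results

### A.1 Preliminaries

**Extension.** Kirszbraun's theorem (1934) states that a $q$-Lipschitz map from a subset of one Euclidean space into another extends to a $q$-Lipschitz map on the whole space.

**Measurability.** For a fixed tree, EXTEND and Step 6 minimize strictly convex quadratics under finitely many convex constraints that are continuous in the data. Each minimizer is the pointwise limit of minimizers of penalized problems, and those are continuous in the data. Step 4 makes finitely many comparisons. All fields produced by OLRT are therefore measurable in $x$. Admissibility gives $|y_j|\le q|\xi_j|$, so they are square integrable.

**Reflection.** For a diagonal sign matrix $S$, put $O=\det(S)S$. For $x\in\Omega$, define

$$u(Sx)=\det(S)u(x),\qquad f(Sx)=\det(S)f(x),\qquad b(Sx,\xi)=O\,b(x,O\xi).$$

The extended $b$ satisfies (A2), and $u\in H^1(\mathbb T)$ has mean zero. Testing the equation on $\mathbb T$ against a smooth $\phi$ is the same as testing it on $\Omega$ against $\sum_S\det(S)\phi(Sx)$, which vanishes on $\partial\Omega$. Hence (1) holds on $\mathbb T$.

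**Averaged loads.** If $\|f\|_{L^2}\le1$, its cell average $f^\varepsilon$ belongs to $\mathcal F_\varepsilon$. Since $\int(f-f^\varepsilon)v=\int f(v-v^\varepsilon)$, the Poincaré inequality on cells gives $\|f-f^\varepsilon\|_{H^{-1}}\le C\varepsilon$. By (3),

$$\|\nabla(G_af-G_af^\varepsilon)\|_{L^2}\le C\varepsilon. \tag{5}$$

**Trees.** Step 4 directly implies the following at every site.

- **(T1)** Levels strictly increase toward the root, so the weights along a path sum to at most one.
- **(T2)** A node of level $k<K$ is within $\ell_k$ of its parent. For $1\le k<K$, distinct nodes of level $k$ are more than $\ell_k/2$ apart.
- **(T3)** A node of level $K$ is attached to the root and has $|\xi|>\ell_{K-1}$.

### A.2 Proof of Theorem 1

The scratch lists are admissible, so $\|v_{l+2}-v_{l+1}\|\le q\|v_{l+1}-v_l\|$ and Step 2 terminates. At the final index $l$,

$$\hat u_t-u_t=r_t+M(z_l-y_t),\qquad \|z_l-y_t\|\le q\|v_l-u_t\|\le q\big(\delta+\|\hat u_t-u_t\|\big).$$

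Here and below, $y_t$ is the label chosen in Step 3. It follows that

$$(1-q)\|\hat u_t-u_t\|\le\|r_t\|+\delta. \tag{6}$$

The labels $y_j^*(x)=b(x,\xi_j(x))$ are admissible. Let $\Phi_t=\int\|y-y^*\|_x^2\,d\nu$ at the end of round $t$, with $\Phi_0=0$.

When node $t$ is added, both labelings are admissible. Their increments on the new edge differ by at most $2|\xi_t-\xi_{\pi(t)}|$. The potential therefore grows by at most

$$4I_t,\qquad I_t=\int\frac{|\xi_t-\xi_{\pi(t)}|^2}{\omega_{k(t)}}\,d\nu .$$

Write $\zeta=(M^*r_t)(x)$. The increments of $y-y^*$ along the path from the root to $t$ sum to $y_t-y_t^*$. By (T1), Step 5 changes $\|y-y^*\|_x^2$ by at most

$$-2\zeta\cdot(y_t-y_t^*)+|\zeta|^2.$$

Since $M(y_t-y_t^*)=r_t-\mu_t$ and $\|M^*\|\le1$, the integral of this expression is at most

$$-2\langle r_t,r_t-\mu_t\rangle+\|r_t\|^2\le-\tfrac12\|r_t\|^2+2\|\mu_t\|^2 .$$

Step 6 projects onto a closed convex set containing $y^*$, so it cannot increase the potential. Summing over $t$ and using $\Phi_T\ge0$ gives

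$$\sum_t\|r_t\|^2\le4\sum_t\|\mu_t\|^2+8\sum_tI_t .$$

Finally, $\sum_tI_t=\sum_kW_k/\omega_k$. Squaring (6) and summing completes the proof. ∎

### A.3 Proof of Theorem 2

Take $\delta=T^{-1/d}$, and let $K$ be the smallest integer with $2^{K-1}\delta\ge T^{1/p}$. Then $\ell_{K-1}<2T^{1/p}$. Define

$$R(\ell)=(T\ell^d)^{1/(p+d)},\qquad F(\ell)=\ell^2\big(R(\ell)/\ell\big)^d,$$

with $R=1$ when $p=\infty$. Set $F_k=F(\ell_k)$ for $k<K$ and $F_K=T^{2/p}$. Choose $\omega_k$ proportional to $\sqrt{F_k}$.

We claim that $W_k\le CF_k$ for every $k$.

- For $k=0$, (T2) gives $W_0\le T\delta^2=F_0$.
- For $k=K$, (T3) and (A3) give $W_K\le\sum_t\int|\xi_t|^2\,\mathbf 1\{|\xi_t|>T^{1/p}\}\,d\nu\le T^{2/p}$.
- For $1\le k<K$, write $\ell=\ell_k$ and $R=R(\ell)$, so that $R\ge\ell/2$. By (T2) and a volume comparison, at most $(6R/\ell)^d$ nodes of level $k$ have $|\xi|\le R$. By Markov's inequality, the number of nodes with $|\xi|>R$ has $\nu$-average at most $TR^{-p}=(R/\ell)^d$, and there are none if $p=\infty$. Each edge has length at most $\ell$, so $W_k\le CF(\ell)$.

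Theorem 1 with $\mu_t=0$ now bounds the error by $C(\sum_k\sqrt{F_k})^2$.

The function $F$ is a constant multiple of $\ell^{\,2-(1/p+1/d)^{-1}}$, with $F(\delta)=T^{1-2/d}$ and $F(T^{1/p})=T^{2/p}$. If the exponent is nonzero, the sum over $k<K$ is geometric and is bounded by a constant times its largest term. Otherwise it has $O(\log T)$ equal terms. ∎

### A.4 Proof of Corollary 1

We use the argument of Meyers (1963). After reflection, the projection $DD^*$ onto gradients is a matrix of periodic second-order Riesz transforms. It is therefore bounded on $L^p$ for $2\le p<\infty$. Call its norm $\kappa_p$. Since $\kappa_2=1$, Riesz–Thorin interpolation gives $\limsup_{p\downarrow2}\kappa_p\le1$.

The iterates $v_{l+1}=g+D^*b(Dv_l)$, started at zero, converge to $u$ in $H_0^1$ and satisfy

$$\|\nabla v_{l+1}\|_{L^p}\le\|\nabla g\|_{L^p}+q\kappa_p\|\nabla v_l\|_{L^p}.$$

If $q\kappa_p<1$, Fatou's lemma along a subsequence gives $\|\nabla u\|_{L^p}\le\|\nabla g\|_{L^p}/(1-q\kappa_p)$.

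For part 1, choose $p>2$ close enough to $2$ that $q\kappa_p<1$ and $H^1\subset L^p$. Then $\|\nabla g\|_{L^p}\le C\|f\|_{L^2}$.

For part 2, fix a finite $p>2d/(d-2)$ and put $q_0=1/\kappa_p$. Then $\|\nabla g\|_{L^p}\le C\|f\|_{L^\infty}$ and $2/p<1-2/d$.

In both cases $\|\nabla u_t\|_{L^p}\le C$. Dividing loads and responses by $C$ replaces $b$ by $b(x,C\xi)/C$, which still satisfies (A2). Apply Theorem 2. ∎

### A.5 Proof of Lemma 1

Let $B_r$ be the cube of half-width $r$ with the same center as $Q_i$. The cube $B_\varepsilon$ meets at most $3^d$ cells, so the restricted loads lie in a bounded subset of a space of dimension at most $3^d$. We first partition $\mathcal F_\varepsilon$ into at most $(C\varepsilon^{-d-3})^{3^d}$ classes within which

$$\|f-f'\|_{L^2(B_\varepsilon)}\le\varepsilon^{d+3}.$$

Take two loads in one class, with responses $u,u'$. Put $w=u-u'$ and $\tau=a(x,\nabla u)-a(x,\nabla u')$. Then

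$$-\nabla\cdot\tau=f-f',\qquad \tau\cdot\nabla w\ge(1-q)|\nabla w|^2,\qquad|\tau|\le2|\nabla w|.$$

For $r\le\varepsilon$, let $0\le\eta\le1$ be a cutoff supported in $B_r$, equal to one on $B_{r/2}$, with $|\nabla\eta|\le C/r$. Testing against $\eta^2(w-w_0)$ for any constant $w_0$ gives, with norms in $L^2(B_r)$,

$$(1-q)\|\eta\nabla w\|^2\le4\|\eta\nabla w\|\,\|(w-w_0)\nabla\eta\|+\|f-f'\|\,\|w-w_0\|.$$

Young's inequality yields

$$\|\nabla w\|_{L^2(B_{r/2})}\le C_0r^{-1}\|w-w_0\|_{L^2(B_r)}+C_0\varepsilon^{d+3}. \tag{7}$$

Let $\theta=2^{-(d+3)}$. By Rellich's theorem, the mean-zero functions on $(-1,1)^d$ with gradient norm at most one can be split into $N_0=N_0(d,q)$ sets of $L^2$-diameter at most $\theta/C_0$. By scaling, the mean-zero functions on $B_r$ with gradient norm at most $s$ can be split into $N_0$ sets of diameter at most $\theta sr/C_0$.

Suppose the response gradients of a class have diameter at most $s$ in $L^2(B_r)$. Fix one response $u^0$ from the class. Subdivide the class according to which of the $N_0$ sets contains $u-u^0$ minus its mean on $B_r$. By (7), each subclass has gradient diameter at most $\theta s+C_0\varepsilon^{d+3}$ on $B_{r/2}$.

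Start at $r=\varepsilon$, where $s\le C$ by (3), and subdivide $j=\log_2(1/\varepsilon)$ times. We arrive at $B_\rho=Q_i$ with diameter at most

$$C\theta^j+2C_0\varepsilon^{d+3}\le C\varepsilon^{d+3}.$$

The number of classes has been multiplied by at most $N_0^j$. The lemma follows with $\gamma_0=3^d(d+3)+\log_2N_0$. ∎

### A.6 Proof of Theorem 3

Let $\chi_i$ be the tensor-product hat function supported on $\overline{Q_i}$. Then $\sum_i\chi_i=1$ and $|\nabla\chi_i|\le C/\rho$, and each point lies in at most $2^d$ patches.

Call a law *consistent* if it reproduces all responses observed so far. Call $f\in\mathcal F_\varepsilon$ *covered* if, for every patch $i$, it shares a class of Lemma 1 with some earlier query $f^i$. The classes here are those of the true law.

Let $f$ be covered and let $a'$ be consistent. Write $u=G_af$ and $u^i=G_af^i=G_{a'}f^i$. For $\phi\in H_0^1(\Omega)$,

$$\int_\Omega\big(a'(x,\nabla u)\cdot\nabla\phi-f\phi\big)=\sum_i\int_\Omega\Big(\big(a'(x,\nabla u)-a'(x,\nabla u^i)\big)\cdot\nabla(\chi_i\phi)-(f-f^i)\chi_i\phi\Big).$$

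We have $\sum_i\|\chi_i\phi\|_{H^1}^2\le C\rho^{-2}\|\nabla\phi\|^2$. By Lemma 1 and Cauchy–Schwarz, the right side is at most

$$C\varepsilon^{d+3}\sqrt P\,\rho^{-1}\|\nabla\phi\|\le C\varepsilon\|\nabla\phi\|.$$

Applying (3) to $a'$ gives $\|\nabla(G_{a'}f-u)\|\le C_1\varepsilon$, where $C_1=C_1(d,q)$.

The learner queries any $f\in\mathcal F_\varepsilon$ on which two consistent laws differ by more than $2C_1\varepsilon$ in this norm. Such a load is not covered, so it occupies a new class on some patch. This can happen at most $CP\varepsilon^{-\gamma_0}\le C\varepsilon^{-\gamma}$ times.

When no such load remains, the learner returns any consistent law. Its error on $\mathcal F_\varepsilon$ is at most $2C_1\varepsilon$, since the true law is consistent. Applying (5) to both laws extends the bound to the unit ball of $L^2$. ∎

### A.7 Proof of Theorem 4

Integrals and unmarked $L^2$ norms in this proof are over $\mathbb T$.

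**Step 1: the configuration.** Put $h=\varepsilon^4$. Let $J$ be a product of Jackson kernels. It is an even, nonnegative trigonometric polynomial of degree at most $C/h$, with $\int J=1$ and $\int|z|J(z)\,dz\le h$. Minkowski's inequality, Parseval's identity and the properties of the hat functions give, respectively,

$$\|w-J*w\|\le h\|\nabla w\|,\qquad\|\nabla(J*w)\|\le\frac Ch\|w\|,\qquad\sum_i|J*\chi_i-\chi_i|\le\frac{Ch}\rho=C\varepsilon^2. \tag{8}$$

For any square-integrable field $\zeta$, Jensen's inequality gives

$$\int\chi_i|J*\zeta|^2\le\int(J*\chi_i)|\zeta|^2. \tag{9}$$

Let $V$ be the mean-zero trigonometric polynomials of degree at most that of $J$, with norm $\|\nabla v\|$. Let $\nu$ be uniform on $\{1,\dots,P\}$, and set

$$Dv(i)=\sqrt{P\chi_i}\,\nabla v,\qquad M=D^*.$$

These fields span a finite-dimensional subspace $Y$ of $L^2(\mathbb T;\mathbb R^d)$, which we identify isometrically with $\mathbb R^m$. Since $\sum_i\chi_i=1$, the map $D$ is an isometry and (A1) holds.

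We feed OLRT the input $g_t\in V$ defined by $\langle g_t,v\rangle_V=\int f_t^{\rm obs}v$, and the response $\tilde u_t=J*u_t^{\rm obs}$. Write $\bar u_t=J*u_t$. By (A4), (3) and (8),

$$\|\tilde u_t-\bar u_t\|_V\le C\varepsilon,\qquad\|\tilde u_t-u_t\|\le C\varepsilon,\qquad|D\tilde u_t(i)|\le C_2\sqrt P, \tag{10}$$

for a constant $C_2\ge1$. Take $\delta=\varepsilon$, let $K$ be the smallest integer with $2^{K-1}\delta\ge C_2\sqrt P$, and set $\omega_k=1/(K+1)$. Then $K\le C\log(1/\varepsilon)$.

**Step 2: a law that fits the smoothed responses.** Let $\sigma_t=a(x,\nabla u_t)$, and include the index $t=0$ with $u_0=f_0=0$. For distinct indices $t,t'$, write

$$w=u_t-u_{t'},\qquad\bar w=J*w,\qquad\tau=\sigma_t-\sigma_{t'},\qquad\varphi=f_t-f_{t'}.$$

Pointwise, $|\nabla w-\tau|\le q|\nabla w|$. Expanding squares, we obtain

$$|\nabla\bar w-\tau|^2-q^2|\nabla\bar w|^2\le(1-q^2)\big(|\nabla\bar w|^2-|\nabla w|^2\big)+2\tau\cdot\nabla(w-\bar w).$$

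Multiply by $\chi_i$ and integrate. The first term on the right is controlled by (9). For the second, test $-\nabla\cdot\tau=\varphi$ against $\chi_i(w-\bar w)$:

$$\int\chi_i\,\tau\cdot\nabla(w-\bar w)=\int(w-\bar w)\,(\chi_i\varphi-\tau\cdot\nabla\chi_i).$$

Young's inequality now gives

$$\int\chi_i|\nabla\bar w-\tau|^2\le q^2\int\chi_i|\nabla\bar w|^2+\mathcal E_i(w,\tau,\varphi), \tag{11}$$

where $\mathcal E_i$ is the nonnegative quadratic form

$$\mathcal E_i(w,\tau,\varphi)=\int|J*\chi_i-\chi_i|\,|\nabla w|^2+h\int\big(\chi_i\varphi^2+|\nabla\chi_i||\tau|^2\big)+\frac1h\int\big(\chi_i+|\nabla\chi_i|\big)(w-J*w)^2 .$$

Set $e_{t,i}=(2\mathcal E_i(u_t,\sigma_t,f_t))^{1/2}$. The last term of (11) is at most $e_{t,i}^2+e_{t',i}^2$. The norms of $\nabla u_t$, $\sigma_t$ and $f_t$ are at most $C$, and $\sum_i|\nabla\chi_i|\le C/\rho$. Together with (8), this gives

$$\sum_ie_{t,i}^2\le Ch/\rho=C\varepsilon^2. \tag{12}$$

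Let $z_t(i)$ be the orthogonal projection of $\sqrt{P\chi_i}(\nabla\bar u_t-\sigma_t)$ onto $Y$. With $\mathbf e_1,\dots,\mathbf e_T$ the standard basis of $\mathbb R^T$, define

$$X_{0,i}=0,\qquad X_{t,i}=\big(D\bar u_t(i),\ q^{-1}\sqrt P\,e_{t,i}\,\mathbf e_t\big)\in Y\oplus\mathbb R^T .$$

The extra coordinates absorb the error in (11), so that

$$|z_t(i)-z_{t'}(i)|\le q|X_{t,i}-X_{t',i}|.$$

By Kirszbraun's theorem, there is a $q$-Lipschitz map $\Theta_i:Y\oplus\mathbb R^T\to Y$ with $\Theta_i(X_{t,i})=z_t(i)$ for $0\le t\le T$. The map $b^\circ(i,\xi)=\Theta_i(\xi,0)$ satisfies (A2). By (10) and (12),

$$\|b^\circ(D\tilde u_t)-z_t\|_{L^2(\nu)}^2\le q^2\|\tilde u_t-\bar u_t\|_V^2+\sum_ie_{t,i}^2\le C\varepsilon^2 .$$

For every $v\in V$, equation (1) gives

$$\langle D^*z_t,v\rangle_V=\int(\nabla\bar u_t-\sigma_t)\cdot\nabla v=\langle\bar u_t,v\rangle_V-\int f_tv .$$

Hence $\|g_t+D^*z_t-\bar u_t\|_V\le C\varepsilon$ by (A4). Combining these estimates, the misfit of $b^\circ$ satisfies

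$$\|\mu_t\|_V=\|g_t+D^*b^\circ(D\tilde u_t)-\tilde u_t\|_V\le C\varepsilon. \tag{13}$$

**Step 3: the trees are short.** For each patch $i$, choose one load from each class of Lemma 1. Restrict the gradients of their responses to $Q_i$ and extend them by zero. This gives a set $\Gamma_i$ of at most $N=C\varepsilon^{-\gamma_0}$ fields. Put

$$Z_i=\{\sqrt{P\chi_i}\,(J*\zeta):\zeta\in\Gamma_i\}\subset L^2(\mathbb T;\mathbb R^d).$$

Fix $t$, let $u'=G_af_t^\varepsilon$, and let $\zeta_i\in\Gamma_i$ represent the class of $f_t^\varepsilon$. Inside $Q_i$ we have $J*\chi_i\le1$, and outside it we have $J*\chi_i=|J*\chi_i-\chi_i|$. By (9), Lemma 1 and (8),

$$\frac1P\sum_i\operatorname{dist}\big(D(J*u')(i),Z_i\big)^2\le\sum_i\int(J*\chi_i)|\nabla u'-\zeta_i|^2\le CP\varepsilon^{2d+6}+C\varepsilon^2\le C\varepsilon^2 .$$

By (5) and (10), $\|\tilde u_t-J*u'\|_V\le C\varepsilon$. The observed features $\xi_t(i)=D\tilde u_t(i)$ therefore satisfy

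$$\frac1P\sum_i\operatorname{dist}(\xi_t(i),Z_i)^2\le C\varepsilon^2. \tag{14}$$

Fix a site $i$ and a level $1\le k<K$. By (T2), at most $N$ nodes of this level lie within $\ell_k/4$ of $Z_i$. Every other node of this level has squared edge length at most $\ell_k^2\le16\operatorname{dist}(\xi_t(i),Z_i)^2$. Also $W_0\le T\varepsilon^2$, and $W_K=0$ by (T3) and (10). Each node has just one level, so (14) gives

$$\sum_kW_k\le C\varepsilon^2T+N\sum_{k<K}\ell_k^2\le C(\varepsilon^2T+NP)\le C(\varepsilon^2T+\varepsilon^{-\gamma}). \tag{15}$$

**Step 4: conclusion.** Apply Theorem 1 with comparator $b^\circ$. By (13) and (15),

$$\sum_t\|\hat u_t-\tilde u_t\|_V^2\le C\log(1/\varepsilon)\,(\varepsilon^2T+\varepsilon^{-\gamma}).$$

The Poincaré inequality on $\mathbb T$ and (10) turn this into the stated $L^2(\Omega)$ bound.

Finally, $\dim V\le C\varepsilon^{-4d}$ and $m\le P\dim V\le C\varepsilon^{-6d}$. Since $\|g_t\|_V\le C$, Step 2 of the algorithm takes $O(\log(1/\varepsilon))$ iterations. Each round thus solves $O(P\log(1/\varepsilon))$ convex quadratically constrained programs, each of size polynomial in $T$ and $1/\varepsilon$. ∎
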